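# Beyond Sending Examples: A Square-Root Law for Alternating Training on Two Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary-variable methods summarize a data set by co-activation matrices, which are about as large as the network being trained. Such summaries have been used for data-parallel training and proposed as a remedy for catastrophic forgetting. One exchange of summaries suffices when the hidden codes are known. We determine, up to logarithmic factors, how much information must pass between two data sets when they are not.

For deep ReLU or threshold networks with $P$ parameters and $d$-bit inputs, two sites need $\tilde\Theta(P\sqrt d)$ bits to agree on an accurate classifier. The best previous upper bound, $\tilde O(Pd)$, comes from sending training examples. Our protocol applies to every finite hypothesis class. The matching lower bound allows unlimited samples, computation and interaction, and it rises to $\tilde\Omega(Pd)$ if the classifier must be about as small as the target network. In particular, online alternating minimization with co-activation memory can need $\tilde\Omega(d)$ passes over two tasks, however its codes are chosen.

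## 1. Introduction

Auxiliary-variable methods train a network by treating hidden activities, or *codes*, as free variables (Carreira-Perpiñán & Wang, 2014). Once the codes are fixed, fitting a layer is a least-squares problem, and the data enter only through two second-moment matrices. Taylor et al. (2016) used this to combine data held on different machines. Following Mairal et al. (2009), Choromanska et al. (2019) accumulated the matrices over time in their algorithm *AM-mem*, and hypothesized that this *co-activation memory* could reduce forgetting.

Both uses assume that an object the size of the network can stand in for absent data. But the codes chosen for one data set may be wrong for another, and then the summary must be recomputed and sent again. How much must be sent in total, by these methods or by any others?

For a class of VC dimension $V$ on $d$-bit inputs, distributed boosting uses $\tilde O(Vd)$ bits (Balcan et al., 2012; Daumé et al., 2012). For the networks considered here this is $\tilde O(Pd)$. Later work counts transmitted examples (Kane et al., 2019) or exploits norm constraints on linear models (Acharya et al., 2019). We know of no improvement on $\tilde O(Pd)$ for networks.

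Several lower bounds suggest that the factor $d$ might be necessary. Dagan et al. (2019) prove quadratic bounds when the output must be a linear predictor. Brown et al. (2022) prove a memory bound of model size times input length for one-pass learners, which weakens as the sample grows. Chen et al. (2022) prove an $\Omega(Vd)$ bound per task for one-pass continual learning, for a class whose members themselves take about $Vd$ bits to describe. None of these covers arbitrary classifiers with unlimited interaction.

We show that in this setting the correct factor is $\sqrt d$. The contributions are:

- *algorithm:* a protocol that learns any finite class $\mathcal H$ from two sites, to constant error, with $O(\sqrt d\log|\mathcal H|+d\log d)$ bits;
- *theory:* a lower bound that matches it, up to logarithmic factors, for fully connected networks with at least three hidden layers;
- *co-activation memory:* a proof that training a network of fixed size can require $\tilde\Omega(d)$ exchanges of network-sized summaries;
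- *continual learning:* a two-task learner with $O(d^{2/3})$ passes and $\tilde O(Pd^{2/3})$ bits of memory, polynomially less than a buffer of $P$ examples.

## 2. Alternating Training: Replacing Examples with Auxiliary Distributions

**Learning problem.** Let $\mathcal H$ be a finite class of functions $\{0,1\}^d\to\{\pm1\}$, and let $\mathcal Z=\{0,1\}^d\times\{\pm1\}$. Site $t\in\{1,2\}$ knows a distribution $D_t$ on $\mathcal Z$, such as the empirical distribution of its data. The pair is *realizable* if some $h^*\in\mathcal H$ has zero error on both.

The sites share a random string, compute without restriction, and exchange at most $C$ bits in any number of rounds. A protocol *$\varepsilon$-learns* $\mathcal H$ if, on every realizable pair, with probability at least $0.99$ both sites output the same classifier and it has error at most $\varepsilon$ on each $D_t$. The classifier need not belong to $\mathcal H$. The protocol has *output size* $Q$ if, for each random string, its outputs range over at most $2^Q$ functions.

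**Co-activation memory.** Suppose every example came with the true pre-activations $\boldsymbol c^l$ of every layer, including the output layer. Write $\boldsymbol a^l$ for the activations, with a constant unit for the bias. The sites could then exchange

$$\boldsymbol A^l=\sum \boldsymbol a^{l-1}(\boldsymbol a^{l-1})^\top,\qquad \boldsymbol B^l=\sum \boldsymbol c^l(\boldsymbol a^{l-1})^\top .$$

These determine the minimizers of $\sum\|\boldsymbol c^l-\boldsymbol W\boldsymbol a^{l-1}\|^2$ over the pooled data. The minimum is zero, so by induction over layers any minimizers reproduce all labels. Our problem is what happens when only the labels are given.

**Objective.** Enlarge $\mathcal H$ so that it is closed under negation. The sites maintain a common score $f$ and decrease the exponential loss of Freund & Schapire (1997):

$$\Phi=\Phi_1+\Phi_2,\qquad \Phi_t=\mathbb E_{D_t}e^{-yf(x)}.$$

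Given a common estimate $\hat\Phi\in[\Phi,2\Phi]$, they form the private vectors $a,b\in\mathbb R^{\mathcal H}$ defined by

$$a(h)=\frac{\mathbb E_{D_1}[e^{-yf(x)}yh(x)]}{\hat\Phi},\qquad b(h)=-\frac{\mathbb E_{D_2}[e^{-yf(x)}yh(x)]}{\hat\Phi}. \tag{1}$$

A hypothesis $h$ is a descent direction if $(a-b)(h)>0$. Realizability gives $(a-b)(h^*)\ge1/2$.

**Auxiliary variables.** Put $\phi(x,y)=(yh(x))_{h\in\mathcal H}$. The convex hull of $\phi(\mathcal Z)$ is symmetric, so it contains $a$ and $b$. Set $\beta=32\ln|\mathcal H|$ and $\tau=32\ln|\mathcal Z|$. Site 1 computes a distribution on hypotheses and a distribution on synthetic examples:

$$p_a=\arg\max_{p}\Big\{\langle p,a\rangle-\frac1\beta\sum_h p(h)\ln p(h)-\frac1\tau\ln\sum_z e^{\tau\langle p,\phi(z)\rangle}\Big\},\qquad q_a(z)\propto e^{\tau\langle p_a,\phi(z)\rangle}. \tag{2}$$

Site 2 computes $p_b,q_b$ from $b$ in the same way.

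**Update steps.** A site can convey a draw from its distribution at a cost of about its KL divergence from the other site's distribution (Lemma A.2). One number, $\delta=\langle p_a-p_b,a-b\rangle$, controls the divergences of both pairs (Lemma A.1). This gives two ways to make progress.

- Exchanging two random hypotheses costs about $\delta\ln|\mathcal H|$ bits and gives a direction of slope about $\delta$.
- Sending enough synthetic examples to find a direction of constant slope costs about $\delta d\ln|\mathcal H|$ bits.

Per unit decrease of $\ln\Phi$, the costs are about $\delta^{-1}\ln|\mathcal H|$ and $\delta d\ln|\mathcal H|$. The smaller is at most $\sqrt d\ln|\mathcal H|$. Neither site knows $\delta$, so the algorithm mixes the two steps at random.

> **Algorithm 1: Alternating training with auxiliary distributions**
>
> **Require:** accuracy $\varepsilon\in(0,1)$ and step size $\eta\in(0,1/64]$.
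>
> Set $\Lambda=\ln(5/\varepsilon)$, $R=\lceil800\Lambda/\eta^2\rceil$, $N=\lceil512\ln(8|\mathcal H|)\rceil$, $\lambda=\lceil\log_2(1600R)\rceil$ and $f=0$. Repeat at most $R$ times:
>
> 1. Site $t$ announces $\lceil\log_2\Phi_t\rceil$. Let $\hat\Phi=\sum_t2^{\lceil\log_2\Phi_t\rceil}$. Stop if $\hat\Phi\le\varepsilon$.
> 2. The sites compute (1) and (2), and toss a shared coin with heads probability $\rho=2048\eta^2$.
> 3. *Tails: hypothesis step.* Using Lemma A.2(b), site 1 conveys $h\sim p_a$ and site 2 conveys $h'\sim p_b$. Both add $\eta(h-h')/2$ to $f$.
> 4. *Heads: example step.* Using Lemma A.2(a) with $\kappa=8\eta N\tau$, site 1 conveys a draw from $q_a^{\otimes N}$. Site 2 averages $\phi$ over the decoded examples to get $\hat a$, and chooses $\hat h$ maximizing $\hat a-b$. It sends $\hat h$ and the value $b(\hat h)$ rounded up to a multiple of $1/8$. Site 1 reports whether $a(\hat h)$ exceeds this value by at least $1/8$. If so, both add $\hat h/16$ to $f$.
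>
> **Return** $\operatorname{sign}f$.

## 3. Theoretical analysis

**Setting.** The upper bound makes no structural assumption on $\mathcal H$. For networks, let $\mathcal N$ be the class of fully connected networks with $d$ binary inputs, $L$ hidden layers of width $m$, and one output. A network predicts $+1$ when its output is positive. Let $P$ be the number of weights and biases. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ln P$.

**Remark 3.1.** The requirement of a common classifier is essential. If only site 2 had to answer, it could memorize its own support and use a hypothesis from site 1 everywhere else (Chen et al., 2022).

**Assumption 3.1** (*Activation*). $\sigma(t)=0$ for $t\le0$, and $\sigma(1)=1$. Both ReLU and the non-differentiable step function qualify.

**Assumption 3.2** (*Precision*). Weights and biases range over the integers in $[-P,P]$.

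**Assumption 3.3** (*Shape*). $L\ge3$ and $m\ge d\ge C_0\ln P$, for a sufficiently large absolute constant $C_0$.

**Guarantee for every finite class.**

**Theorem 3.1.** *Algorithm 1, cut off at a suitable communication budget, $\varepsilon$-learns $\mathcal H$ with*

$$C=O\Big(\Lambda\big(\eta^{-1}+\eta d\big)\ln(2|\mathcal H|)+\Lambda\eta^{-2}\ln(\Lambda/\eta)\Big).$$

*Its output is a weighted vote of $O(\Lambda/\eta^2)$ hypotheses. For $\eta=1/(64\sqrt d)$,*

$$C=O\big(\Lambda\sqrt d\,\ln(2|\mathcal H|)+\Lambda d\ln(2\Lambda d)\big).$$

**Limits for every protocol.** Let $\mathcal L_{n,r}$ consist of the functions on $[n]\times\{0,1\}^{2r}$ that assign a literal (a bit or its negation) to each $i\in[n]$, and label $(i,x)$ by the value of that literal on $x$.

**Theorem 3.2.** *If a protocol $0.1$-learns $\mathcal L_{n,r}$ with $C$ bits and output size $Q\le\infty$, then*

$$(C+2)\big(\min\{C,Q\}+n+2\big)\ge10^{-9}n^2r.$$

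Embedding this class in $\mathcal N$ gives the main result.

**Theorem 3.3** (*Square-root law*). *Under Assumptions 3.1–3.3, the least communication $C^*$ needed to $0.1$-learn $\mathcal N$ satisfies*

$$c\,\frac{P\sqrt d}{\ln d}\le C^*\le c'P\sqrt d\,\ln P,$$

*for absolute constants $c,c'>0$. Every such protocol with output size $Q$ satisfies*

$$C+2\ge\frac{c\,P^2d}{(Q+P)\ln^2d}. \tag{3}$$

*In particular, the least communication is $\tilde\Theta(Pd)$ if the output must belong to $\mathcal N$, or to any fixed class of size $2^{\tilde O(P)}$ containing $\mathcal N$.*

## 4. Consequences

**Data-parallel training.** An iteration that exchanges co-activation matrices, gradients or weights, at polylogarithmic precision, sends $\tilde O(P)$ bits. By (3), training a network with $\tilde O(P)$ parameters takes $\tilde\Omega(d)$ such iterations on some realizable data. Local computation between exchanges cannot remove this cost.

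**Forgetting.** Consider a learner that cycles $p$ times through two tasks. It computes freely during each visit and carries $M$ bits, including its weights, to the next. Its last state and a free random string determine its classifier.

This learner gives a protocol with $C=2pM$ and $Q=M$. If it $0.1$-learns $\mathcal N$, then (3) implies

$$p=\Omega\Big(\frac{P^2d}{M(M+P)\ln^2d}\Big).$$

At polylogarithmic precision, AM-mem has $M=\tilde O(P)$. It therefore needs $\tilde\Omega(d)$ passes in the worst case, for every code update and penalty schedule. This does not exclude benefits on particular data.

**Less memory than replay.** Take $\eta=d^{-1/3}/64$ in Algorithm 1, and write down $h,h'$ in full in the hypothesis step. Each iteration then takes $O(1)$ visits. The state consists of the current vote, a few counters and one message.

The convergence proof of Theorem 3.1 is unchanged. Hence any finite class can be learned from two tasks with

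$$p=O(\Lambda d^{2/3}),\qquad M=O\big(\Lambda d^{2/3}\ln(2|\mathcal H|)\big).$$

For $\mathcal N$ and constant error, this is $\tilde O(Pd^{2/3})$ bits. The multi-pass learner of Chen et al. (2022) needs only logarithmically many passes but stores $\tilde O(Pd)$ bits.

## 5. Conclusions

With known codes, one exchange of co-activation matrices merges two data sets. With unknown codes, the worst-case cost equals that of $\tilde\Theta(d)$ exchanges if the network keeps its size, and $\tilde\Theta(\sqrt d)$ exchanges if it may grow into an ensemble.

Two questions remain open. First, Algorithm 1 optimizes over the whole class and is not computationally efficient. Second, if an observer without data must also learn the classifier, our bounds do not meet. The variant in Section 4 sends $\tilde O(Pd^{2/3})$ bits, while the lower bound remains $\tilde\Omega(P\sqrt d)$.

# Supplementary Material

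## A. Proofs

Theorem 3.1 uses Lemmas A.1 and A.2. Theorem 3.2 uses Lemma A.3. Theorem 3.3 follows from both theorems and a network construction.

Entropies and divergences are in nats. We use Pinsker's inequality and the standard bound $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$. Write $\mathsf J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$.

**Lemma A.1.** *Let $a,b$ lie in the convex hull of $\phi(\mathcal Z)$, and put $\tilde a=\mathbb E_{q_a}\phi$. Then $\|a-\tilde a\|_\infty\le1/16$, and*

$$\delta:=\langle p_a-p_b,a-b\rangle=\frac{\mathsf J(p_a,p_b)}\beta+\frac{\mathsf J(q_a,q_b)}\tau. \tag{4}$$

*Proof.* The objective in (2) is strictly concave. Its maximizer is interior because entropy has infinite inward slope at the boundary. Stationarity gives

$$p_a(h)\propto e^{\beta(a-\tilde a)(h)}.$$

A distribution proportional to $e^{\gamma s}$ on $k$ points satisfies $\mathbb Es\ge\max s-(\ln k)/\gamma$. Applying this to $p_a$ and to $q_a$ gives

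$$\max_h(a-\tilde a)(h)\le\langle p_a,a-\tilde a\rangle+\tfrac1{32},\qquad \langle p_a,a\rangle\le\max_z\langle p_a,\phi(z)\rangle\le\langle p_a,\tilde a\rangle+\tfrac1{32}.$$

Since $\mathcal H$ is closed under negation, the first claim follows.

Next use $\mathsf J(p,q)=\langle p-q,\ln p-\ln q\rangle$, in which normalizing constants cancel:

$$\mathsf J(p_a,p_b)=\beta\langle p_a-p_b,(a-b)-(\tilde a-\tilde b)\rangle,\qquad \mathsf J(q_a,q_b)=\tau\langle p_a-p_b,\tilde a-\tilde b\rangle.$$

Dividing by $\beta$ and $\tau$ and adding gives (4). ∎

The next lemma is a form of the sampling protocol of Braverman & Rao (2011). The proof uses the exponential clocks of Li & Anantharam (2021).

**Lemma A.2.** *A sender knows $p$ and a receiver knows $p'$, both with full support on a finite set. With shared randomness, the sender can draw $X\sim p$ and convey it in either of two ways.*

*(a) Given $\kappa\ge0$, one message of $O(\kappa+1)$ bits is decoded correctly with probability at least $3/4$ whenever $\mathrm{KL}(p\|p')\le\kappa$.*

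*(b) Given an integer $\lambda\ge1$, an exchange of $O(\mathrm{KL}(p\|p')+\lambda)$ expected bits is decoded correctly with probability at least $1-2^{1-\lambda}$.*

*Proof.* Give each point $x$ a shared, independent, standard exponential variable $E_x$. The sender takes $X=\arg\min_xE_x/p(x)$. Then $X\sim p$, and the minimum $T$ is standard exponential and independent of $X$. The receiver orders the points by $E_x/p'(x)$. Let $\mathrm{rk}$ be the rank of $X$ in this order.

Given $X=x$ and $T$, the variables $E_y-Tp(y)$ for $y\ne x$ are standard exponentials. So $y$ precedes $x$ with probability at most $Tp(x)p'(y)/p'(x)$. Hence $\mathbb E[\mathrm{rk}\mid X=x]\le1+p(x)/p'(x)$, and Jensen's inequality gives

$$\mathbb E\log_2\mathrm{rk}\le\mathbb E_p\log_2\frac p{p'}+\mathbb E_p\log_2\Big(1+\frac{p'}p\Big)\le2\,\mathrm{KL}(p\|p')+1.$$

Now give each point a shared, independent string of random bits.

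For (a), put $B=\lceil16\kappa+8\rceil$ and send the first $B+3$ bits of the string of $X$. The receiver takes the earliest match. By Markov's inequality, $\mathrm{rk}>2^B$ has probability at most $1/8$. A false match among the first $2^B$ points also has probability at most $1/8$.

For (b), proceed in stages $j=0,1,\dots$. By stage $j$ the sender has revealed $2j+\lambda$ bits. The receiver reports whether one of its first $2^j$ points matches, and stops if so. The cost is at most $3\lceil\log_2\mathrm{rk}\rceil+\lambda+1$. The probability of any false match is at most $\sum_j2^j2^{-2j-\lambda}=2^{1-\lambda}$. ∎

The last lemma is a standard type of strong data-processing inequality.

**Lemma A.3.** *For $\ell\in[r]$, let $\mu_\ell^0,\mu_\ell^1$ be distributions on a finite set with $\|\sqrt{\mu_\ell^0}-\sqrt{\mu_\ell^1}\|_2\le\zeta$. For a law $\pi$ on $\{0,1\}^r$, put $\mu_\pi=\mathbb E_{\xi\sim\pi}\bigotimes_\ell\mu_\ell^{\xi_\ell}$. If $U$ is uniform, then*

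$$\mathrm{TV}(\mu_\pi,\mu_U)\le\zeta\sqrt{\mathrm{KL}(\pi\|U)}.$$

*Proof.* Draw $\xi\sim\pi$ and then $x\sim\bigotimes_\ell\mu_\ell^{\xi_\ell}$. Let $t_\ell=\Pr(\xi_\ell=1\mid x_{<\ell})$. The $\chi^2$ divergence of the conditional law of $x_\ell$ from $(\mu^0_\ell+\mu^1_\ell)/2$ is

$$(2t_\ell-1)^2\sum\frac{(\mu^1_\ell-\mu^0_\ell)^2}{2(\mu^0_\ell+\mu^1_\ell)}\le\zeta^2(2t_\ell-1)^2.$$

Let $t'_\ell=\Pr(\xi_\ell=1\mid\xi_{<\ell})$, so that $t_\ell=\mathbb E[t'_\ell\mid x_{<\ell}]$. The chain rule, $\mathrm{KL}\le\chi^2$, and the inequalities of Jensen and Pinsker give

$$\mathrm{KL}(\mu_\pi\|\mu_U)\le\zeta^2\sum_\ell\mathbb E(2t'_\ell-1)^2\le2\zeta^2\,\mathrm{KL}(\pi\|U).$$

Apply Pinsker's inequality once more. ∎

### A.1 Proof of Theorem 3.1

First consider the ideal run, in which every hypothesis step is decoded correctly. Charge each such transfer the cost bound in the proof of Lemma A.2(b).

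For a function $s$ with values in $[-1,1]$, define

$$e(s)=\frac1\Phi\sum_{t=1}^2\mathbb E_{D_t}\big[e^{-yf(x)}ys(x)\big].$$

Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, adding $\alpha s$ to $f$, with $0\le\alpha\le1$, changes $\ln\Phi$ by at most

$$-\alpha e(s)+\alpha^2. \tag{5}$$

For $h\in\mathcal H$ we have $e(h)=(\hat\Phi/\Phi)(a-b)(h)$, where $\hat\Phi/\Phi\ge1$.

**Hypothesis step.** By (4), $\delta\ge0$. The function $s=(h-h')/2$ therefore has $\mathbb Ee(s)\ge\delta/2$. By (5), the expected change in $\ln\Phi$ is at most $-\eta\delta/2+\eta^2$. By (4) and Lemma A.2(b), the expected cost is $O(\beta\delta+\lambda)$.

**Example step.** An accepted hypothesis has $e(\hat h)\ge1/8$, so it decreases $\ln\Phi$ by at least $1/256$. A rejected hypothesis changes nothing.

Suppose $\delta\le8\eta$. Then (4) gives $\mathrm{KL}(q_a^{\otimes N}\|q_b^{\otimes N})\le\kappa$, so decoding succeeds with probability at least $3/4$. By Hoeffding's inequality, the drawn sample mean is within $1/16$ of $\tilde a$ in every coordinate, except with probability $2|\mathcal H|e^{-N/512}\le1/4$.

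Together with Lemma A.1, this shows that $\|\hat a-a\|_\infty\le1/8$ with probability at least $1/2$. On that event,

$$(a-b)(\hat h)\ge(a-b)(h^*)-\tfrac14\ge\tfrac14,$$

and $\hat h$ is accepted. The expected change in $\ln\Phi$ is thus at most $-1/512$ when $\delta\le8\eta$.

For every $\delta$, the step costs $O((\eta d+1)\ln|\mathcal H|)$ bits.

**Combined drift.** Recall that $\rho=2048\eta^2\le1/2$. If $\delta>8\eta$, the expected change is at most $(1-\rho)(-\eta\delta/4-\eta^2)$. If $\delta\le8\eta$, it is at most $-\eta\delta/4+\eta^2-\rho/512$. In both cases, conditionally on the past,

$$\mathbb E[\text{change in }\ln\Phi]\le-\frac{\eta\delta}8-\frac{\eta^2}2. \tag{6}$$

Initially $\Phi=2$. A step is attempted only if $\Phi>\varepsilon/2$, and it changes $f$ by at most $1/16$ at each point. The net decrease of $\ln\Phi$ is therefore at most $\ln(4/\varepsilon)+1/16\le\Lambda$.

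Let $R'\le R$ be the number of steps attempted, and let $\delta_j$ be the value of $\delta$ at step $j$. Summing (6) gives

$$\mathbb ER'\le\frac{2\Lambda}{\eta^2},\qquad\mathbb E\sum_{j\le R'}\delta_j\le\frac{8\Lambda}\eta.$$

**Cost and success.** The hypothesis steps cost $O(\beta\Lambda/\eta+\lambda\Lambda/\eta^2)$ bits in expectation. The expected number of example steps is $\rho\,\mathbb ER'=O(\Lambda)$. Since $|f|\le R/16$, line 1 costs $O(\ln R)$ bits each time. These costs sum to the stated bound in expectation. Set the communication budget at 400 times this bound on the expectation.

Three events can cause failure:

- the ideal run exceeds the budget;
- the ideal run has $R'=R$;
- a false match occurs in one of its at most $2R$ hypothesis transfers.

Each has probability at most $1/400$, the first two by Markov's inequality and the third by the choice of $\lambda$. Outside these events, the real run equals the ideal run and stops with $\Phi\le\varepsilon$. The error of $\operatorname{sign}f$ on $D_t$ is at most $\Phi_t$, and $f$ has at most $2R$ terms. ∎

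### A.2 Proof of Theorem 3.2

We construct two instances on which the protocol behaves almost identically, although they require opposite labels on nearly the same inputs.

**Step 1: the instances.** Put $S=\min\{C,Q\}+2$ and $K=\lceil200\sqrt{S/n}\rceil$. Identify $\{0,1\}^{2r}$ with $\mathbb Z_4^r$ by the Gray code $00,01,11,10$. Each condition $x_j\in\{s,s+1\}$ is then a literal.

For $\theta=sK+t\in\mathbb Z_{4K}$ with $0\le t\le K$, let $\nu_\theta$ put mass $\cos^2(\pi t/2K)$ on $s$ and mass $\sin^2(\pi t/2K)$ on $s+1$. The definitions agree at the endpoints, and

$$\|\sqrt{\nu_\theta}-\sqrt{\nu_{\theta+1}}\|_2\le2/K. \tag{7}$$

An array $u\in\mathbb Z_{4K}^{n\times r}$ defines an input distribution: choose $i\in[n]$ uniformly, then draw $x\sim\bigotimes_\ell\nu_{u_{i\ell}}$.

In the *experiment* $(u,v)$, draw independent uniform arrays $\xi,\xi'\in\{0,1\}^{n\times r}$. Site 1 receives the distribution defined by $u+\xi$, with all labels $+1$. Site 2 receives the one defined by $v+\xi'$, with all labels $-1$.

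For $J\in[r]^n$, let $u^J$ be $u$ with $2K$ added to each entry $(i,J_i)$. Every outcome of the experiment $(u,u^J)$ is realizable. Indeed, $u_{iJ_i}$ and $u_{iJ_i}+1$ lie in a common arc $[sK,(s+1)K]$. In row $i$, coordinate $J_i$ therefore lies in $\{s,s+1\}$ at site 1 and in its complement at site 2.

Take $u$ and $J$ uniform. Fix the protocol's randomness so that it succeeds with probability at least $0.99$ over $u,J,\xi,\xi'$.

**Step 2: a common output has little entropy.** Let $G$ be the common output, or $\bot$ if the outputs differ. Let $Y$ be the pair consisting of the transcript and $G$ when $G\ne\bot$, and let $Y=\bot$ otherwise.

Fix $u,v$. The inputs producing a given transcript form a product set. Given the transcript, the two outputs are therefore independent, with laws $\pi_1,\pi_2$, say. Using $t\ln(1/t)\le(2/e)\sqrt t$, the conditional entropy of $G$ is at most

$$\frac1e+\frac2e\sum_g\sqrt{\pi_1(g)\pi_2(g)}\le2.$$

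Consequently, in every experiment,

$$H(Y)\le C+2,\qquad H(G)\le S. \tag{8}$$

Let $\psi(u,v)$ be the vector with entries $\sqrt{\Pr(Y=\omega)}$ for $\omega\ne\bot$. Each event $\{Y=\omega\}$ is also a product set, so

$$\psi_\omega(u,v)=\alpha_\omega(u)\gamma_\omega(v) \tag{9}$$

with nonnegative factors. Moreover, $\|\psi(u,v)\|_2\le1$ and $\mathbb E\|\psi(u,u^J)\|_2^2\ge0.99$.

**Step 3: shifting one entry at both sites.** From now on, $v=u^J$, and $e=(i,\ell)$ is an independent uniform entry. For a random vector $V$, write $\|V\|_*=(\mathbb E\|V\|_2^2)^{1/2}$, with the expectation over $u,J,i,\ell$.

Let $I_e(u,v)$ be the mutual information between $Y$ and $(\xi_e,\xi'_e)$ in the experiment $(u,v)$. These pairs are independent across entries, so (8) gives $\sum_eI_e(u,v)\le C+2$.

The experiment $(u,v)$ conditioned on $\xi_e=\xi'_e=1$ is the same as $(u+\mathbf 1_e,v+\mathbf 1_e)$ conditioned on $\xi_e=\xi'_e=0$. Each conditioning has probability $1/4$. The divergence of the conditional law of $Y$ from the unconditional law is thus at most four times the corresponding mutual information. Hence

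$$\|\psi(u,v)-\psi(u+\mathbf 1_e,v+\mathbf 1_e)\|_2\le2\sqrt{I_e(u,v)}+2\sqrt{I_e(u+\mathbf 1_e,v+\mathbf 1_e)}.$$

Put $u'=u+2K\mathbf 1_e$ and $v'=v+2K\mathbf 1_e$. A simultaneous shift preserves the joint law of $(u,v,e)$. Summing $2K$ steps gives

$$\|\psi(u,v)-\psi(u',v')\|_*\le\Delta:=8K\sqrt{\frac{C+2}{nr}}. \tag{10}$$

**Step 4: moving the separating coordinate.** For nonnegative numbers, $\alpha^2+\alpha'^2\ge2\alpha\alpha'$ implies

$$(\alpha^2+\alpha'^2)(\gamma-\gamma')^2\le2(\alpha\gamma-\alpha'\gamma')^2+(\alpha\gamma')^2+(\alpha'\gamma)^2-(\alpha\gamma)^2-(\alpha'\gamma')^2.$$

Apply this to the factors in (9), sum over $\omega$, and take expectations. The last four terms contribute at most $2-2(0.99)$. Therefore

$$\|\psi(u,v)-\psi(u,v')\|_*^2\le2\Delta^2+0.02. \tag{11}$$

Let $J'$ be $J$ with $J_i$ replaced by $\ell$, and put $w=u^{J'}$. Exchanging $J_i$ and $\ell$ preserves the uniform distribution, exchanges $v$ and $w$, and fixes $v'$. So (11) also holds with $\psi(u,w)$ in place of $\psi(u,v)$. With (10), the triangle inequality gives

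$$\|\psi(u',v')-\psi(u,w)\|_*\le\Delta+2\sqrt{2\Delta^2+0.02}. \tag{12}$$

Both $(u',v',i)$ and $(u,w,i)$ have the same law as $(u,v,i)$. Row $i$ of $u'$ equals row $i$ of $w$. This row belongs to site 1 in the experiment $(u',v')$ and to site 2 in the experiment $(u,w)$.

**Step 5: the output cannot exploit the perturbations.** For $\theta\in\mathbb Z_{4K}^r$, define

$$F_{g,i}(\theta)=\Pr_{x\sim\bigotimes_j\nu_{\theta_j}}[g(i,x)=+1],\qquad\bar F_{g,i}(\theta)=2^{-r}\sum_{\chi\in\{0,1\}^r}F_{g,i}(\theta+\chi).$$

Set both to zero for $g=\bot$.

Fix $u,v$, and apply Lemma A.3 and (7) to the law of the row $\xi_i$ given $G$. Averaging with Jensen's inequality gives

$$\frac1n\sum_i\big|\mathbb EF_{G,i}(u_i+\xi_i)-\mathbb E\bar F_{G,i}(u_i)\big|\le\frac2K\sqrt{\frac1n\sum_iI(G;\xi_i)}\le\frac2K\sqrt{\frac Sn}\le0.01.$$

The second inequality uses (8) and the independence of the rows. The same bound holds at site 2. Averaging also over $u,J,i$, the success guarantee yields

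$$\mathbb E\bar F_{G,i}(u_i)\ge0.99\cdot0.9-0.01=0.881,\qquad\mathbb E\bar F_{G,i}(v_i)\le0.1+0.01+0.01=0.12. \tag{13}$$

**Step 6: conclusion.** Let $W$ be the random diagonal matrix whose entry at an outcome $\omega$ with classifier $g$ is $\bar F_{g,i}(w_i)^{1/2}$. Its entries lie in $[0,1]$. Since $u'_i=w_i$, the last paragraph of Step 4 and (13) give

$$\|W\psi(u',v')\|_*^2\ge0.881,\qquad\|W\psi(u,w)\|_*^2\le0.12.$$

The left side of (12) is therefore at least $\sqrt{0.881}-\sqrt{0.12}>0.59$. If $\Delta\le1/8$, its right side is less than $0.58$. Hence $\Delta>1/8$, which means

$$C+2>\frac{nr}{4096K^2}.$$

Substituting $K^2\le80000(S+n)/n$ proves the theorem. ∎

### A.3 Proof of Theorem 3.3

**Upper bounds.** We have $\ln|\mathcal N|\le P\ln(2P+1)$ and $P\ge d^2$. Theorem 3.1 gives $C^*=O(P\sqrt d\ln P)$.

To obtain an output in $\mathcal N$, site 1 sends $\lceil10\ln(100|\mathcal N|)\rceil$ random examples. Site 2 returns a network consistent with them and with $D_2$. By a union bound, its error on $D_1$ is at most $0.1$ with probability at least $0.99$. This costs $O(Pd\ln P)$ bits.

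**Lower bounds.** Set

$$r=\lfloor d/16\rfloor,\qquad k=\lceil\log_2(4r)\rceil,\qquad n_1=\lfloor m/4\rfloor,\qquad n_2=(L-2)\lfloor m/(4k)\rfloor,\qquad n=n_1n_2.$$

Since $P=\Theta(Lm^2)$, we have $n=\Theta(P/\ln d)$. We show that $\mathcal N$ realizes every member of $\mathcal L_{n,r}$.

Write $i=(i_1,i_2)\in[n_1]\times[n_2]$. The input holds the binary codes of $i_1$ and $i_2$, the $2r$ bits of $x$, and zero padding. By Assumption 3.3, each code has at most $d/16$ bits. Name the $4r$ literals by $k$-bit strings, and let $T(i_1,i_2)$ be the name of the literal assigned to $i$.

Two facts are used repeatedly. A unit can copy a bit, by Assumption 3.1. Also, the Hamming distance $\operatorname{ham}$ from a fixed string is an affine function of the bits.

*Layer 1* computes the indicators $o_j=\sigma(1-\operatorname{ham}(i_1,j))$ for $j\in[n_1]$, and copies $x$ and the code of $i_2$. This takes at most $m/2$ units.

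*Layers $2,\dots,L-1$* copy those units. Each of these layers is assigned $\lfloor m/(4k)\rfloor$ of the values $j'\in[n_2]$. For each assigned $j'$ and each $t\in[k]$, it has a lookup unit

$$\sigma\Big(\sum_jT(j,j')_t\,o_j-\operatorname{ham}(i_2,j')\Big).$$

This equals $T(i_1,i_2)_t$ if $j'=i_2$, and zero otherwise. Each layer also has $k$ accumulators. Accumulator $t$ adds the preceding layer's accumulator $t$ and its lookup units with index $t$, if there are any. The total width is at most $m/2+m/4+k\le m$. Every bit of $T(i_1,i_2)$ is now a linear function of layer $L-1$.

*Layer $L$* has one unit for each literal. Its pre-activation is the $0/1$ value of the literal on $x$, minus the Hamming distance between the literal's name and $T(i_1,i_2)$. The output is the sum of these $4r\le m$ units. It is positive exactly when the assigned literal is true.

All weights lie in $\{-1,0,1\}$, and all biases are integers of magnitude at most $d$. Thus a protocol for $\mathcal N$ is also a protocol for $\mathcal L_{n,r}$.

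Theorem 3.2 now gives (3). It also gives $(C+n+2)^2\ge10^{-9}n^2r$. For $C_0$ large enough, this implies $C=\Omega(n\sqrt r)=\Omega(P\sqrt d/\ln d)$. ∎

## B. Related Work: Sources of the Techniques

The pair (2) is a logit equilibrium (McKelvey & Palfrey, 1995) of a zero-sum game between hypotheses and examples. Replacing a distribution by a high-entropy model that a class of tests cannot distinguish from it follows Trevisan et al. (2009). To our knowledge, the new step is to use (4) to bound the transmission costs of both equilibrium strategies by the available descent slope. This tradeoff produces the square root.

The class $\mathcal L_{n,r}$ is the direct sum of dictators of Brown et al. (2022), with negations allowed. Step 3 of Section A.2 and inequality (11) adapt the $\ell_\infty$ lower bound of Bar-Yossef et al. (2004). Information bounds on instances that always contain a planted coordinate appear in Assadi et al. (2019), and strong data processing is used for distributed estimation by Braverman et al. (2016). Section A.2 combines these tools so that the same perturbations hide the separating coordinate while remaining too expensive for a common classifier to use.
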